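# On the Lipschitzian properties of lattice complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the solution of a translation invariant linear complementarity problem on a finite subset of $\mathbb Z^d$ (a discrete obstacle problem) is a Lipschitzian function of the obstacle, in the maximum norm, with a constant independent of the subset. For a real symmetric finite stencil whose symbol has finitely many zeros, this happens if and only if the symbol is nonnegative, its zeros lie in $2\pi\mathbb Q^d$, and its Hessians at the zeros are positive definite and mutually proportional. No sign condition on the coefficients is needed. The same conditions characterize a global error bound independent of the number of variables. As an application of the method, we show that Lagrange finite elements for the Laplacian on quasi-uniform meshes satisfy a weak maximum principle on every polyhedral domain, in every dimension, with data on any set of nodes containing the boundary nodes. The corresponding obstacle problems are therefore uniformly Lipschitzian without an acuteness condition on the mesh.

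*Keywords:* Polyhedral multifunction; Lipschitzian; Linear complementarity problem; Obstacle problem; Error bound; Discrete maximum principle

## 1. Introduction

Consider a real matrix $A$ indexed by a finite set $\Lambda$, a load $q\in\mathbb R^\Lambda$ and an obstacle $\psi\in\mathbb R^\Lambda$. The *obstacle problem* asks for a vector $u$ with

$$u\ge\psi,\qquad Au+q\ge0,\qquad \langle u-\psi,Au+q\rangle=0.\tag{1}$$

For invertible $A$, this is the linear complementarity problem LCP$(A^{-1},-\psi-A^{-1}q)$ in the unknown $Au+q$, so the obstacle acts as the data vector.

The solution map of (1) is a polyhedral multifunction. Gowda and Sznajder [9] showed that a polyhedral multifunction with convex range has a Lipschitzian inverse exactly when it is open. From this they recovered the theorem of Murthy, Parthasarathy and Sabatini [15] that only $P$-matrices have nonempty-valued Lipschitzian LCP solution maps. Their Lipschitz constant is a maximum over the polyhedral pieces of the graph, of which (1) has $2^{|\Lambda|}$. Discretization produces families of problems in which $\Lambda$ grows, and the constant is then useful only if it stays bounded. The purpose of this article is to decide when it does.

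Let $(a_s)_{s\in\mathbb Z^d}$ be a *stencil*, that is, a finitely supported real sequence with $a_{-s}=a_s$. Its operator and its *symbol* are

$$(Au)(x)=\sum_s a_su(x+s),\qquad a(\xi)=\sum_s a_se^{is\cdot\xi}\quad(\xi\in\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d).$$

For finite $\Lambda\subset\mathbb Z^d$, let $\mathscr S_\Lambda(\psi)$ be the solution set of (1) for the principal submatrix $A_\Lambda$ and $q=0$. We call the stencil *uniformly Lipschitzian* if these sets are nonempty and there is a number $\gamma$ such that

$$\mathscr S_\Lambda(\psi)\subseteq\mathscr S_\Lambda(\psi')+\gamma\|\psi-\psi'\|B\quad\text{for all }\Lambda,\psi,\psi'.$$

Here $\|\cdot\|$ is the maximum norm and $B$ is its unit ball.

Our main theorem (Section 3) characterizes this property when $a$ has finitely many zeros. The symbol must be nonnegative, and its zeros must be rational, nondegenerate, and have proportional Hessians. For example, on $\mathbb Z$ the stencils

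$$(1,-16,30,-16,1)\quad\text{and}\quad(1,-2,3,-2,1)$$

are uniformly Lipschitzian, while

$$(1,-4,6,-4,1)\quad\text{and}\quad(4,-4,9,-4,4)$$

are not. All four have positive definite matrices $A_\Lambda$. The second and fourth symbols are $(2\cos\xi-1)^2$ and $(4\cos\xi-1)^2$, and what separates them is that $\pi^{-1}\arccos\frac14$ is irrational.

Two sufficient conditions are classical. If $a>0$, the inverses of the $A_\Lambda$ decay exponentially off the diagonal, uniformly in $\Lambda$, as in [7]. This excludes every consistent discretization of the Laplacian. If $A_\Lambda$ is an $M$-matrix with nonnegative row sums, the discrete maximum principle gives $\gamma=1$. For linear finite elements this requires angle conditions on the mesh [6], and it generally fails for methods of higher order. Pointwise error estimates for the obstacle problem go back to Baiocchi [1] and Nitsche [16],and their standard proofs rest on this principle; see Christof [5]. The general constants of Mangasarian and Shiau [14] and of Chen and Xiang [4] are maxima over exponentially large families of matrices, and leave the question of uniformity open.

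The Lipschitzian property turns out to be equivalent to a *weak* maximum principle, one with a constant $\gamma\ge1$, holding on every subset of the nodes. Weak maximum principles for finite elements on a fixed domain were proved by Schatz [17] for polygons, by Leykekhman and Li [12] for convex polyhedra, and in [13] for a class of curvilinear polyhedra. These proofs use the geometry of the boundary, whereas the contact set of (1) can be any set of nodes. Our method uses no geometry of that set. In Section 5 we apply it to Lagrange elements for the Laplacian on arbitrary quasi-uniform meshes.

## 2. Preliminaries

A function or set is *periodic* if it is invariant under $n\mathbb Z^d$ for some positive integer $n$. A trigonometric polynomial $p(\xi)=\sum p_se^{is\cdot\xi}$ acts on functions on $\mathbb Z^d$ by $(pv)(x)=\sum p_sv(x+s)$. For a positive definite matrix $Q$ and a matrix field $F$, we write $\Delta_Q=\sum Q_{jl}\partial_j\partial_l$ and $\operatorname{div}^2F=\sum\partial_j\partial_lF_{jl}$.

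We need two known theorems.

**Theorem 1** ([15]; [9, Corollary 1]). *If the solution map $q\mapsto\mathscr S(q)$ of* LCP$(M,q)$ *is nonempty-valued and Lipschitzian on the entire space, then $M$ is a $P$-matrix.*

**Theorem 2** (Scheiderer [18]; see [3] for this form). *Suppose that a nonnegative trigonometric polynomial has finitely many zeros in $\mathbb T^d$ and a positive definite Hessian at each of them. Then it is a finite sum of squares of real-valued trigonometric polynomials.*

For a parameter $L\ge1$ we use the probability density

$$\rho(x)=\prod_{j=1}^d\bigl(\pi L\cosh(x_j/L)\bigr)^{-1}.$$

Constants denoted by $C$ never depend on $L$. We have

$$|\partial^\alpha\rho|\le C_\alpha L^{-|\alpha|}\rho,\qquad \rho(x+s)\le e^{\sqrt d\,|s|/L}\rho(x).\tag{2}$$

Since $\rho$ is comparable to a product of two-sided exponential densities, it satisfies the Poincaré inequality (see [2, Chapter 4])

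$$\min_c\int\rho(y-x)|v(x)-c|^2dx\le CL^2\int\rho(y-x)|\nabla v(x)|^2dx.\tag{3}$$

For $v$ defined on $\mathbb Z^d$ and $y\in\mathbb R^d$, put $\|v\|_y^2=\sum_x\rho(y-x)|v(x)|^2$, and let $\nabla v$ be the vector of forward differences. The total weight $\|1\|_y^2$ lies between two positive constants. Applying (3) to the multilinear interpolant gives

$$\min_c\|v-c\|_y\le CL\|\nabla v\|_y.\tag{4}$$

In particular, $\|v\|_y\le CL\|\nabla v\|_y$ if $v$ vanishes on a set carrying half of the weight.

The following lemma is a variant of the arguments in [4], [14] and [9, Lemma 1].

**Lemma 1.** *Let $A$ be a symmetric positive definite matrix indexed by $\Lambda$, and fix $q$ and $\gamma$. The following are equivalent:*

(i) *The solution of* (1) *is a $\gamma$-Lipschitzian function of $\psi$.*

(ii) *$\|u\|\le\gamma\|\psi\|$ whenever $(u-\psi)_z(Au)_z\le0$ for all $z$.*

(iii) *$\|u\|\le\gamma\max_D|u|$ whenever $D\subseteq\Lambda$ and $Au=0$ off $D$.*

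**Proof.** Translating $u$ and $\psi$ by $A^{-1}q$, we may take $q=0$.

(i) ⇒ (ii): Put $u'=A^{-1}(Au)^+$ and $u''=A^{-1}(Au)^-$. By the sign condition, these solve (1) for the obstacles $\psi'=u'-(u-\psi)^+$ and $\psi''=u''-(u-\psi)^-$. Moreover, $u'-u''=u$ and $\psi'-\psi''=\psi$.

(ii) ⇒ (iii): Take $\psi=u$ on $D$ and $\psi=0$ elsewhere.

(iii) ⇒ (i): For each $D$, the obstacles whose solution satisfies $u=\psi$ on $D$ and $Au=0$ off $D$ form a polyhedral set. The solution is $\gamma$-Lipschitzian on this set. These sets cover $\mathbb R^\Lambda$, so we can partition any segment accordingly and add the estimates. □

## 3. Lipschitzian characterizations

Our main theorem reads as follows.

**Theorem 3.** *Suppose that the symbol $a$ of a stencil has finitely many zeros in $\mathbb T^d$. Then the following are equivalent:*

(a) *The stencil is uniformly Lipschitzian.*

(b) *The maps $\mathscr S_\Lambda$ are single-valued and have a common Lipschitz constant.*

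(c) *$a\ge0$, and there is a $\gamma$ such that every finitely supported $u$ satisfies*

$$\|u\|\le\gamma\sup\{|u(z)|:(Au)(z)\ne0\}.$$

(d) *$a\ge0$, the zeros of $a$ lie in $2\pi\mathbb Q^d$, and the Hessians of $a$ at its zeros are positive multiples of one positive definite matrix.*

A few remarks may help before the proof. For a rational stencil, the points $(e^{i\xi_1},\dots,e^{i\xi_d})$ at which $a$ vanishes are algebraic, so (d) is a finite test. The proportionality condition is a real restriction when $d\ge2$. For instance, it is the only part of (d) violated by $\sin^2\xi_1+(2+\cos\xi_1)(1-\cos\xi_2)$.

The main work is in (d) ⇒ (c). At scale $L$, a large solution resembles a slowly varying element of the space $\mathscr U$ of periodic solutions of $A\varphi=0$. Proportionality of the Hessians makes its squared length almost subharmonic. This is reminiscent of the maximum modulus principle for elliptic systems with scalar principal part [11]. Each contact point confines the element to a slab around a hyperplane of $\mathscr U$, and rationality leaves only finitely many such hyperplanes. Our induction over their intersections was suggested by the treatment of polyhedral Skorokhod problems in [8].

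We start with a maximum principle for almost subharmonic functions. Its point is that the exceptional set $Y$ is arbitrary. Inequality (5) in the proof is of a kind familiar from fourth order diffusion equations; see [10].

**Lemma 2.** *Let $w$ and $F$ be smooth and periodic on $\mathbb R^d$, let $Y$ be a nonempty periodic set, and let $K>0$, $b\ge0$. Suppose that*

$$\Delta_Qw+\operatorname{div}^2F\ge |F|^2/K-b\,1_Y.$$

*Then, for every $R>0$,*

$$\max w\le\sup_Yw+C\bigl(R\max|\nabla w|+KR^{-2}+bR^2\bigr),$$

*where $C$ depends only on $Q$.*

**Proof.** After a linear change of variables, $\Delta_Q=\Delta$. We integrate over a flat torus, which we enlarge so that it contains a ball of radius $R$.

We first show that every smooth $g>0$ on the torus satisfies

$$\int\frac{|\nabla^2g|^2}{g}\le C\int\frac{(\Delta g)^2}{g}.\tag{5}$$

Put $h=\log g$ and $m=\Delta g/g=\Delta h+|\nabla h|^2$, and let

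$$J_0^2=\int gm^2,\qquad J_1^2=\int g|\nabla^2h|^2,\qquad J_2^2=\int g|\nabla h|^4.$$

Multiply Bochner's formula $\Delta|\nabla h|^2=2|\nabla^2h|^2+2\nabla h\cdot\nabla(m-|\nabla h|^2)$ by $g$ and integrate by parts, using $g\nabla h=\nabla g$. This gives

$$J_1^2=J_0^2-\tfrac12\int gm|\nabla h|^2\le J_0^2+\tfrac12J_0J_2.$$

Also,

$$J_2^2=\int|\nabla h|^2\nabla h\cdot\nabla g=-\int g\bigl(|\nabla h|^2\Delta h+2\nabla^2h(\nabla h,\nabla h)\bigr)\le(\sqrt d+2)J_1J_2.$$

Hence $J_1+J_2\le CJ_0$. Since $\nabla^2g/g=\nabla^2h+\nabla h\otimes\nabla h$, (5) follows.

Let $w$ attain its maximum at $y_0$. Put $\chi=R^{-d}\chi_1((\cdot-y_0)/R)$, where $\chi_1$ is a fixed smooth probability density supported in the unit ball. Choose a smooth $V$ with $0\le V\le R^{-2}$ that equals $R^{-2}$ on $Y$ and vanishes at distance greater than $R$ from $Y$. Let $g$ be the smooth positive solution of

$$-\Delta g+Vg=\chi.$$

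Then $\int Vg=1$. Moreover, $g\ge(R^{-2}-\Delta)^{-1}\chi\ge R^{2-d}/C$ on the support of $\chi$, by scaling. Therefore

$$\int\frac{(\Delta g)^2}{g}\le2\int V^2g+2\int\frac{\chi^2}{g}\le CR^{-2}.$$

Multiplying the hypothesis by $g$ and using (5), we get

$$\int\chi w-\int Vgw=-\int g\Delta w\le\int\Bigl(|\nabla^2g||F|-\frac{g|F|^2}{K}\Bigr)+bR^2\le CKR^{-2}+bR^2.$$

Finally, $\int\chi w\ge\max w-R\max|\nabla w|$ and $\int Vgw\le\sup_Yw+R\max|\nabla w|$. □

For the next two lemmas we assume (d). Let $\xi_1,\dots,\xi_M$ be the zeros of $a$, where $M=0$ is allowed. Write the Hessian at $\xi_m$ as $4\beta_mQ$ with $\beta_m>0$.

Let $\mathscr U$ be the space of real functions $\varphi(x)=\sum c_me^{i\xi_m\cdot x}$ on $\mathbb Z^d$. They have a common period. Put $\tilde\varphi=\sum\beta_mc_me^{i\xi_m\cdot x}$, which is real because $a$ is even. We give $\mathscr U$ the inner product $\langle\varphi,\omega\rangle_*=\operatorname{mean}(\tilde\varphi\omega)$, so that $|\varphi|_*^2=\sum\beta_m|c_m|^2$.

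Let $I$ be the ideal of trigonometric polynomials vanishing at all the $\xi_m$. By the Chinese remainder theorem, $I^2$ consists of those vanishing there together with their gradients. Choose real-valued generators $q_j$ of $I$. For small $c>0$, Theorem 2 applies to $a-c\sum q_j^2$. Thus

$$a=\sum_kp_k^2,\quad\text{where the }p_k\text{ are real-valued and generate }I.$$

Choose trigonometric polynomials $b_m$ with $b_m(\xi_m)=1$ that vanish at the other zeros. Then

$$b_0=1-\sum_{m\ge1}b_m\qquad\text{and}\qquad c_{ml}=(e^{i(\xi-\xi_m)_l}-1)\,b_m\quad(1\le m\le M,\ 1\le l\le d)$$

belong to $I$.

For a real periodic $v$ on $\mathbb Z^d$ and $y\in\mathbb R^d$, define

$$E_v(y)=\sum_k\|p_kv\|_y^2,\qquad N_v(y)=\sum_x\rho(y-x)\,v(x)(Av)(x),$$

$$w_v(y)=E_v(y)+\sum_{m\ge1}\beta_m\int_{[0,1]^d}\|b_mv\|_{y+\theta}^2\,d\theta.$$

By (2), $\|pv\|_y^2\le C_pE_v(y)$ for each $p\in I$. It follows that $w_v(y)$ is a quadratic form in $v$ comparable to $\|v\|_y^2$. Also, $|\nabla w_v|\le Cw_v/L$. For $\varphi\in\mathscr U$ we have $w_\varphi=|\varphi|_*^2$ and $E_{v+\varphi}=E_v$.

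The forward differences of $e^{-i\xi_m\cdot x}b_mv$ have moduli $|c_{ml}v|$. Applying (4) to these functions, using $v=b_0v+\sum_{m\ge1} b_mv$, and taking real parts, we obtain

$$\min_{\varphi\in\mathscr U}w_{v-\varphi}(y)\le CL^2E_v(y).\tag{6}$$

**Lemma 3.** *For all sufficiently large $L$, the following holds. Let $v$ be real and periodic, and suppose that $N_v\le\frac14E_v+b\,1_Y$ for a periodic set $Y$ and a number $b\ge0$. If $Y$ is empty, then $E_v=0$. Otherwise,*

$$\max w_v\le\sup_Yw_v+C\bigl(L^{-1/2}\max w_v+bL\bigr).$$

**Proof.** For functions of $y$, write $G\equiv G'$ if $G-G'=G_0+\operatorname{div}^2F$, where $|G_0|\le CE_v/L$ and $F$ is smooth and periodic with $|F|^2\le Cw_vE_v$. We claim that

$$E_v\equiv N_v+\Delta_Qw_v.\tag{7}$$

Granting (7), for large $L$ there is a real $F$ of this kind with

$$\Delta_Qw_v+\operatorname{div}^2F\ge\tfrac12E_v-N_v\ge\tfrac14E_v-b\,1_Y.$$

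If $Y$ is empty, we integrate over a period. Otherwise we apply Lemma 2 with $K=C\max w_v$ and $R=\sqrt L$.

To prove (7), define for trigonometric polynomials $p,t$

$$[p,t](y)=\sum_x\rho(y-x)(pv)(x)\overline{(tv)(x)}.$$

With $\tau_s=e^{is\cdot\xi}$ we have $[\tau_sp,\tau_st](y)=[p,t](y+s)$. Let $p\in I$. Then $[p,t]$ and its translates by bounded vectors are at most $C\sqrt{w_vE_v}$ in modulus. Taylor's formula with integral remainder therefore gives, for bounded $s\in\mathbb R^d$,

$$[p,t](\cdot+s)\equiv[p,t]+s\cdot\nabla[p,t],\qquad \partial_j[p,t](\cdot+s)\equiv\partial_j[p,t].\tag{8}$$

Put $T_j(p)=\partial_j[p,1]$. Since $[p,t]=\sum_s\bar t_s[\tau_{-s}p,1](\cdot+s)$, (8) yields

$$[p,t]\equiv[\bar tp,1]+\sum_jT_j(ip\,\partial_j\bar t),\qquad \partial_j[p,t]\equiv T_j(\bar tp).\tag{9}$$

If $t\in I$ as well, then $|\partial_j[p,t]|\le CE_v/L$ by (2). Hence $T_j\equiv0$ on $I^2$. So for $p\in I$, the class of $T_j(p)$ depends only on the gradients of $p$ at the zeros.

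Let $e_l$ be the $l$th unit vector. The gradient of $\bar b_mc_{ml}$ is $ie_l$ at $\xi_m$ and vanishes at the other zeros. Summing (9) over $p=t=p_k$, we get

$$E_v\equiv N_v+\sum_jT_j\bigl(\tfrac i2\partial_ja\bigr)\equiv N_v+2\sum_{m,j,l}\beta_mQ_{jl}\,T_j(\bar b_mc_{ml}).\tag{10}$$

On the other hand, let $W_m(y)=\int_{[0,1]^d}[b_m,b_m](y+\theta)\,d\theta$. Then $\partial_lW_m$ is an average of translates of

$$[b_m,b_m](\cdot+e_l)-[b_m,b_m]=2\operatorname{Re}[c_{ml},b_m]+[c_{ml},c_{ml}].$$

By (8) and (9), $\partial_j\partial_lW_m\equiv2\operatorname{Re}T_j(\bar b_mc_{ml})$. Since $\Delta_QE_v\equiv0$, the real part of (10) is (7). □

For $D\subseteq\mathbb Z^d$, let $X(D)=\{\omega\in\mathscr U:\omega=0\text{ on }D\}$. Because the elements of $\mathscr U$ have a common period, there are only finitely many such subspaces.

**Lemma 4.** *There is a $\gamma$ with the following property. If $D$ and $u$ are periodic, $Au=0$ off $D$, and $|u|\le1$ on $D$, then $\|u-\omega\|\le\gamma$ for some $\omega\in X(D)$.*

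**Proof.** Suppose not. Let $X$ have the largest dimension among the subspaces $X(D)$ for which no constant works. Then one constant $\gamma'$ works whenever $X(D)\supsetneq X$.

Take a sequence of pairs $(D,u)$ satisfying the hypotheses, with $X(D)=X$ and $\operatorname{dist}(u,X)\to\infty$. We suppress the index, and all limits refer to this sequence. Subtracting an element of $X$, we arrange that

$$\operatorname{mean}(\tilde\omega u)=0\quad\text{for all }\omega\in X.\tag{11}$$

Put $L=\|u\|^{1/(d+4)}$ and $r^2=\max w_u$. Since $r^2\ge L^{-d}\|u\|^2/C$, we have $L\to\infty$ and $r/L\to\infty$.

*Step 1. Near a maximum, $u$ is close to an element of $\mathscr U$.* We have $N_u(y)\le C\|Au\|_y\le C\sqrt{E_u(y)}$. So for a suitable constant $C_0$, Lemma 3 applies with $Y=\{E_u\le C_0\}$ and $b=C$. This set is nonempty, since otherwise the lemma would give $E_u=0$. We obtain a point $y_0$ with $E_u(y_0)\le C_0$ and $w_u(y_0)=(1-o(1))r^2$.

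By (6), after passing to a subsequence, there is a fixed $\varphi\in\mathscr U$ with

$$|\varphi|_*=1,\qquad w_{u-r\varphi}(y_0)=o(r^2).\tag{12}$$

*Step 2. $\varphi$ is orthogonal to $X$.* Fix $\omega\in X$. Then $\omega\,Au=0$ everywhere, so

$$\sum_xu(x)\sum_sa_s\,\omega(x+s)\,\rho(y-x-s)=0\quad\text{for all }y.$$

Since $a$ and $\nabla a$ vanish at the zeros,

$$\sum_sa_s\omega(x+s)=0,\qquad\sum_sa_ss_j\,\omega(x+s)=0,\qquad\sum_sa_ss_js_l\,\omega(x+s)=-4Q_{jl}\tilde\omega(x).$$

Put $\ell(y)=\sum_x\rho(y-x)\tilde\omega(x)u(x)$. Expanding $\rho(y-x-s)$ in $s$ to second order, with integral remainder, gives

$$\Delta_Q\ell=\sum_{|\alpha|=3}\partial^\alpha G_\alpha,\qquad |G_\alpha|\le Cr,\qquad|\partial^\alpha G_\alpha|\le CrL^{-3}.$$

By (11), $\ell$ has mean zero. Hence $\ell=-\int_0^\infty e^{t\Delta_Q}\Delta_Q\ell\,dt$, and

$$|\ell|\le Cr\int_0^\infty\min(L^{-3},t^{-3/2})\,dt\le Cr/L.$$

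But (12) gives $\ell(y_0)=r\langle\omega,\varphi\rangle_*+o(r)$. Thus $\langle\omega,\varphi\rangle_*=0$. In particular, $\varphi\notin X$.

*Step 3. Removing the data where $\varphi$ vanishes.* Let $D'=\{z\in D:\varphi(z)=0\}$, so that $X(D')\supsetneq X$. Minimize the sum of $u'Au'$ over a period, subject to $u'=u$ on $D'$. This gives a periodic $u'$ with $Au'=0$ off $D'$. Subtracting an element of $X(D')$, we may assume $\|u'\|\le\gamma'$.

For fixed numbers $\delta,\eta\in(0,1)$ to be chosen, put

$$v=u-u'+\delta r\varphi,\qquad f=u-u'-r\varphi,\qquad Y=\{y:w_f(y)\ge\eta^2r^2\}.$$

Write $E=E_v=E_f$. Note that $v=0$ on $D'$ and $Av=0$ off $D$.

By (12), $w_v(y_0)=(1+\delta)^2r^2+o(r^2)$. The identity

$$w_v=(1+\delta)(w_{u-u'}+\delta r^2)-\delta w_f,$$

together with $w_{u-u'}\le r^2+o(r^2)$, then shows that

$$\sup_Yw_v\le w_v(y_0)-\delta\eta^2r^2+o(r^2).\tag{13}$$

*Step 4. The remaining data are controlled by $E$.* Let $\kappa>0$ be the smallest nonzero value of the periodic function $|\varphi|$. From now on $C$ may depend on $\varphi$ and $\gamma'$, but not on $\delta$ or $\eta$. Define functions on $\mathbb Z^d$ by

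$$\lambda=\sum_{m=0}^M|b_mf|,\qquad \zeta=\min\Bigl\{1,\Bigl(\frac{4\lambda}{\kappa r}-1\Bigr)^+\Bigr\}.$$

On $D\setminus D'$ we eventually have $\lambda\ge|f|\ge\kappa r-1-\gamma'\ge\kappa r/2$, so $\zeta=1$ there.

For $m\ge1$ the differences of $|b_mf|$ are bounded by the $|c_{ml}f|$, and $b_0\in I$. Hence $\|\nabla\zeta\|_y\le C\sqrt{E(y)}/r$.

If $y\notin Y$, then $\|\lambda\|_y\le C\eta r$, so the set $\{\zeta>0\}$ has weight at most $C\eta^2$. Fix $\eta$ so small that this is less than half the total weight. Then (4) gives

$$\|\zeta\|_y\le CL\sqrt{E(y)}/r\qquad(y\notin Y).\tag{14}$$

Checking separately on $D'$, on $D\setminus D'$ and off $D$, we see that

$$v\,Av\le(1+\gamma')\,\zeta|Av|+\delta r\,\zeta\varphi\,Av.$$

Multiply this by $\rho(y-x)$ and sum over $x$. In the last term, write $A=\sum p_k^2$ and move one factor $p_k$ onto $\rho(y-\cdot)\zeta\varphi$. Since $p_k\varphi=0$, only differences of $\rho(y-\cdot)\zeta$ appear. By (2) and the Cauchy–Schwarz inequality,

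$$N_v(y)\le C\sqrt{E(y)}\,\Bigl(\|\zeta\|_y+\delta r\|\nabla\zeta\|_y+\frac{\delta r}{L}\|\zeta\|_y\Bigr).$$

Off $Y$, (14) bounds this by $C(L/r+\delta)E$. On $Y$ we use $\|\zeta\|_y\le C$ and bound it by $C\delta E+C(r/L)\sqrt E$. Fixing $\delta$ small enough, we eventually have

$$N_v\le\tfrac14E+Cr^2L^{-2}\,1_Y.$$

Now apply Lemma 3. If $Y$ were empty, then $E=0$, and $\zeta=0$ by (14). This would force $D=D'$ and $\varphi\in X$, contrary to Step 2. Therefore

$$w_v(y_0)\le\sup_Yw_v+Cr^2L^{-1/2},$$

which contradicts (13). □

**Proof of Theorem 3.** If $a\ge0$, every $A_\Lambda$ is positive definite by Parseval's identity, and Lemma 1 shows that (a), (b) and (c) are equivalent. Clearly (b) ⇒ (a). So the equivalence of these three follows once we show that (a) implies $a\ge0$.

If $a$ takes a negative value, some $A_\Lambda$ has a negative eigenvalue. A symmetric matrix has a nonsingular principal submatrix with the same numbers of positive and negative eigenvalues, so we may take $A_\Lambda$ nonsingular. Under (a), Theorem 1 makes the symmetric matrix $A_\Lambda^{-1}$ a $P$-matrix, hence positive definite. This is a contradiction.

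(d) ⇒ (c): Let $u$ be finitely supported, with $|u|\le1$ wherever $Au\neq0$. Repeat $u$ periodically with a very large period, and put $D=\{|u|\le1\}$. Then $D$ contains a period cell of $\mathscr U$, so $X(D)=\{0\}$. Lemma 4 gives $\|u\|\le\gamma$, and (c) follows by scaling.

(c) ⇒ (d): By Lemma 1(ii),

$$\|u\|\le\gamma\|u+t\,Au\|\quad\text{for every bounded }t:\mathbb Z^d\to[0,\infty)\tag{15}$$

and every finitely supported real $u$. If $u$ is bounded and $\chi$ is a smooth cutoff, then $A(\chi(\cdot/n)u)=\chi(\cdot/n)Au+O(1/n)$ uniformly. Hence (15) holds for all bounded real $u$. Applying it to $\operatorname{Re}(e^{i\theta}u)$, we see that it also holds for bounded complex $u$.

*The Hessians are positive definite.* Suppose that the Hessian at a zero $\xi_0$ annihilates a vector $e\ne0$. Since $\xi_0$ is isolated and $a\ge0$, we have $a(\xi_0+se)=cs^{2k}+O(|s|^{2k+1})$ with $c>0$ and $k\ge2$.

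For $T>2\gamma$, choose $U\in C_c^\infty(\mathbb R)$ with $|U|\le1$ outside $[-1,1]$ and

$$U(s)=T\Bigl(1-s^2+\frac{(-1)^k}{2k}(1-s^{2k})\Bigr)\quad\text{on }[-1,1].$$

On this interval, $U\ge0$ and $(-1)^kU^{(2k)}=-T(2k-1)!$. For $u(x)=e^{i\xi_0\cdot x}U(he\cdot x)$, Taylor's formula gives

$$Au=h^{2k}e^{i\xi_0\cdot x}\bigl(c(-1)^kU^{(2k)}(he\cdot x)+O(h)\bigr).$$

Take $t(x)=U(he\cdot x)/(ch^{2k}T(2k-1)!)$ where $|he\cdot x|\le1$, and $t=0$ elsewhere. For small $h>0$ we get $\|u+tAu\|\le1$, while $|u(0)|\ge T/2>\gamma$. This contradicts (15).

*The zeros are rational.* Suppose that a zero $\xi_0$ has infinite order in $\mathbb T^d$. Then $\mathscr R=\{n\in\mathbb Z:a(n\xi_0)=0\}$ is finite and symmetric. Fix $0<\varepsilon<1/\gamma$.

Trigonometric monomials are linearly independent on every arc. So there is a smooth real $f_0$, supported in $\{|\cos\theta|<\varepsilon\}$, with $\hat f_0(\pm1)=1$ and $\hat f_0(n)=0$ for the other $n\in\mathscr R$. Let $f$ be a Fourier partial sum of $f_0-\cos\theta$, long enough that $f(\theta)\cos\theta<0$ whenever $|\cos\theta|\ge\varepsilon$.

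For $\xi\ne\xi_0$ near $\xi_0$, put

$$u(x)=\sum_{\hat f(n)\ne0}\frac{a(\xi)}{a(n\xi)}\hat f(n)e^{in\xi\cdot x}.$$

Then $Au=a(\xi)f(\xi\cdot x)$, and $u=\cos(\xi\cdot x)+o(1)$ uniformly as $\xi\to\xi_0$. Take $t=-u/Au>0$ where $|\cos(\xi\cdot x)|\ge\varepsilon$, and $t=0$ elsewhere. In the limit, (15) gives $1\le\gamma\varepsilon$, a contradiction.

*The Hessians are proportional.* Choose $n$ such that the subgroup $\Gamma=(2\pi/n)\mathbb Z^d/2\pi\mathbb Z^d$ contains all the zeros. For $\varepsilon>0$, let

$$\mu_\varepsilon(\xi)=\frac{(a(\xi)+\varepsilon)^{-1}}{\sum_{\xi'\in\Gamma}(a(\xi+\xi')+\varepsilon)^{-1}},\qquad K(x)=\frac{n^d}{(2\pi)^d}\int_{\mathbb T^d}\mu_\varepsilon(\xi)e^{i\xi\cdot x}d\xi.$$

The sequence $K$ is summable. The $\Gamma$-translates of $\mu_\varepsilon$ add up to $1$, so $K(0)=1$ and $K$ vanishes on the rest of $n\mathbb Z^d$. The function $(a+\varepsilon)\mu_\varepsilon$ is $\Gamma$-invariant, so $(A+\varepsilon)K=0$ off $n\mathbb Z^d$.

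Apply (15) to $u=\sum_j\psi_jK(\cdot-nj)$, where $|\psi_j|\le1$, with $t=0$ on $n\mathbb Z^d$ and $t=1/\varepsilon$ elsewhere. We obtain $\sum_j|K(x-nj)|\le\gamma$ for every $x$. Thus the Fourier coefficients of $\mu_\varepsilon$ have $\ell^1$-norm at most $\gamma$.

As $\varepsilon\to0$, $\mu_\varepsilon$ converges boundedly off $\Gamma$ to a function $\mu_0$ that is continuous there. By Fatou's lemma, $\mu_0$ has summable Fourier coefficients, so it extends continuously to $\mathbb T^d$. If $H_m$ is the Hessian form at the zero $\xi_m$, then for $e\ne0$,

$$\lim_{s\to0}\mu_0(\xi_m+se)=\frac{H_m(e)^{-1}}{\sum_lH_l(e)^{-1}}.$$

These limits cannot depend on $e$. Hence the ratios $H_m/H_l$ are constant. □

## 4. Global error bounds

As in [9], the Lipschitzian property can be read as an error bound. Let $v$ satisfy $A_\Lambda v+q\ge0$. Define its residual by $\operatorname{res}(v)=\max_zr_z$, where

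$$r_z=|v_z-\psi_z|\ \text{ if }(A_\Lambda v+q)_z>0,\qquad r_z=(\psi_z-v_z)^+\ \text{ otherwise}.$$

**Theorem 4.** *Suppose that the symbol of a stencil is nonnegative and has finitely many zeros. Then condition* (d) *of Theorem 3 holds if and only if there is a $\gamma$ such that the solution $u$ of* (1) *satisfies*

$$\|v-u\|\le\gamma\operatorname{res}(v)\tag{16}$$

*for all finite $\Lambda$, all $q$ and $\psi$, and all $v$ with $A_\Lambda v+q\ge0$.*

**Proof.** Let $\psi'$ equal $v$ where $A_\Lambda v+q>0$, and $\min\{\psi,v\}$ elsewhere. Then $v$ solves (1) for the obstacle $\psi'$, and $\|\psi-\psi'\|=\operatorname{res}(v)$. Conversely, if $v$ solves (1) for any obstacle $\psi'$, then $\operatorname{res}(v)\le\|\psi-\psi'\|$. So (16) says exactly that the solution is $\gamma$-Lipschitzian in $\psi$. Now apply Lemma 1 and Theorem 3. □

## 5. Applications

Lemma 2 does not require translation invariance, and we now apply it to unstructured meshes.

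Let $\mathscr T$ be a finite conforming simplicial mesh in $\mathbb R^d$. We assume that it is *quasi-uniform*: every simplex has diameter at most $h$ and contains a ball of radius $\sigma h$. No condition is placed on the interior $\Omega$ of the union of the simplices. Consider the continuous piecewise polynomials of degree at most $k$, where $k\ge1$, with the standard Lagrange nodes $z$ and nodal basis $\phi_z$.

**Theorem 5.** *There is a constant $\gamma$, depending only on $d$, $k$ and $\sigma$, with the following properties.*

(i) *Let $D$ be any set of nodes containing those on $\partial\Omega$. If a finite element function $u$ satisfies $\int\nabla u\cdot\nabla\phi_z=0$ for all $z\notin D$, then $\max_{\bar\Omega}|u|\le\gamma\max_D|u|$.*

(ii) *Let $A=(\int\nabla\phi_z\cdot\nabla\phi_{z'})$ be the stiffness matrix of the interior nodes. Then the solution of* (1) *is $\gamma$-Lipschitzian in $\psi$, and the error bound* (16) *holds.*

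**Proof.** Part (ii) follows from (i), Lemma 1 and the proof of Theorem 4.

For (i), we scale so that $h=1$ and $|u|\le1$ on $D$. Let $v$ be obtained from $u$ by setting its nodal values on $D$ to zero. Then $|u-v|\le C$, so it suffices to bound $v$. Extend $v$ by zero, and repeat it together with the mesh, with a very large period. Put

$$w=\tfrac12\,\rho*v^2,\qquad E=\rho*|\nabla v|^2,\qquad N(y)=\sum_z\rho(y-z)v(z)\int\nabla v\cdot\nabla\phi_z.$$

Let $\Pi$ denote nodal interpolation, and let $g=\rho(y-\cdot)$. Then

$$N(y)=\int\nabla v\cdot\nabla\Pi(gv)=E(y)-\Delta w(y)+\sum_T\int_T\nabla v\cdot\nabla\bigl(\Pi(gv)-gv\bigr).$$

On a simplex $T$ with barycenter $x_T$, write $g=g(x_T)+g_1+g_2$, where $g_1=\nabla g(x_T)\cdot(x-x_T)$. The three parts contribute as follows.

- The constant contributes nothing.
- In the term with $g_1$ we may replace $v$ by $v-v(x_T)$, because $\Pi$ reproduces affine functions. This term is therefore at most $C|\nabla g(x_T)|\,\|\nabla v\|_{L^2(T)}^2$ in modulus.
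- By Taylor's formula and the equivalence of norms on polynomials, the term with $g_2$ equals $\sum_{j,l}\int\partial_j\partial_lg\,d\mu_T^{jl}$. Here the $\mu_T^{jl}$ are measures on $T$, independent of $y$, with total variation at most $C\|v\|_{L^2(T)}\|\nabla v\|_{L^2(T)}$.

Put $F=-\sum_T\rho*\mu_T$. By (2), $|F|^2\le CwE$, and for large $L$,

$$\Delta w+\operatorname{div}^2F\ge(1-C/L)E-N\ge\tfrac12E-N.\tag{17}$$

Call a simplex *marked* if it contains a node of $D$. Put $\nu(y)=\sum_{T\text{ marked}}\rho(y-x_T)$, so that $\nu\le C$. For $z\notin D$, we have $\int\nabla v\cdot\nabla\phi_z=\int\nabla(v-u)\cdot\nabla\phi_z$. This is bounded, and it vanishes unless $z$ lies in a marked simplex.

On a marked simplex $T$, the polynomial $v$ has a zero. Hence $|v|\le C\|\nabla v\|_{L^2(T)}$ on $T$, and $|c|\le C\|v-c\|_{L^2(T)}$ for every constant $c$.

The first bound gives $N\le C\sqrt{\nu E}$. With $c$ the minimizer in (3), the second gives $\nu c^2\le CL^2E$. Since $w\le c^2+CL^2E$, we conclude that $\nu w\le CL^2E$.

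Let $Y=\{w\le L^4\}$, which is nonempty when the period is large. Off $Y$ we have $\nu\le CE/L^2$, and so $N\le CE/L$. Everywhere, $N\le\frac14E+C$. Thus, for large $L$, the right side of (17) is at least $\frac14E-C\,1_Y$. Lemma 2 with $R=\sqrt L$ gives

$$\max w\le L^4+CL^{-1/2}\max w+CL.$$

Fixing a large $L=L(d,k,\sigma)$ bounds $w$. This bounds $v$, because $\max v^2\le CL^d\max w$. □

When $D$ is the set of boundary nodes, part (i) extends the weak maximum principles of [12,17] to all polyhedral domains and all dimensions, with a constant that does not depend on the domain.

Part (ii) reduces pointwise error estimates for the obstacle problem to those for the linear problem. This use of the Ritz projection is known for meshes that satisfy the discrete maximum principle; see [5].

Let $k=1$, $f\in L^2(\Omega)$ and $\psi\in C(\bar\Omega)$. Let $u$ minimize $\int(\frac12|\nabla u|^2-fu)$ over $\{u\in H_0^1(\Omega):u\ge\psi\}$. Let $u_h$ be the finite element minimizer, with the constraint imposed at the interior nodes, and let $R_hu$ be the Ritz projection of $u$.

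**Corollary 1.** *Suppose that $u$ exists and is continuous on $\bar\Omega$. Let $\omega(h)$ be the supremum of $u-\psi$ over the points of $\Omega$ within distance $h$ of the contact set $\{x\in\Omega:u(x)=\psi(x)\}$, with $\omega(h)=0$ if that set is empty. Then*

$$\|u-u_h\|_{L^\infty}\le(1+\gamma)\|u-R_hu\|_{L^\infty}+\gamma\,\omega(h).$$

**Proof.** With $q_z=-\int f\phi_z$, we have $(AR_hu+q)_z=\langle-\Delta u-f,\phi_z\rangle\ge0$. This number vanishes unless $\{\phi_z>0\}$ meets the contact set. Hence $\operatorname{res}(R_hu)\le\|u-R_hu\|_{L^\infty}+\omega(h)$, and Theorem 5(ii) applies. □

If $\Omega$ is convex and $u-\psi\in C^{1,1}(\bar\Omega)$, then $\omega(h)=O(h^2)$, since $u-\psi$ and its gradient vanish on the contact set.

## 6. Concluding remarks

For a single linear complementarity problem, Lipschitzian behavior on the entire space is decided by the signs of the principal minors. We have shown that, for a symmetric stencil whose symbol has finitely many zeros, uniform Lipschitzian behavior of the whole family is decided by the sign of the symbol, the arithmetic of its zeros, and its Hessians there.

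The results do not cover nonsymmetric or matrix-valued stencils, symbols with infinitely many zeros, or meshes that are not quasi-uniform. The constant in Lemma 4 comes from a compactness argument, and it would be of interest to know how it grows with the denominators of the zeros.

## References

[1] C. Baiocchi, "Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle," in: *Mathematical Aspects of Finite Element Methods*, Lecture Notes in Mathematics 606 (Springer, Berlin, 1977) 27–34.

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, Cham, 2014).

[3] M. Charina, M. Putinar, C. Scheiderer and J. Stöckler, "An algebraic perspective on multivariate tight wavelet frames," *Constructive Approximation* 38 (2013) 253–276.

[4] X. Chen and S. Xiang, "Perturbation bounds of P-matrix linear complementarity problems," *SIAM Journal on Optimization* 18 (2007) 1250–1265.

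[5] C. Christof, "$L^\infty$-error estimates for the obstacle problem revisited," *Calcolo* 54 (2017) 1243–1264.

[6] P.G. Ciarlet and P.-A. Raviart, "Maximum principle and uniform convergence for the finite element method," *Computer Methods in Applied Mechanics and Engineering* 2 (1973) 17–31.

[7] S. Demko, W.F. Moss and P.W. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation* 43 (1984) 491–499.

[8] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports* 35 (1991) 31–62.

[9] M.S. Gowda and R. Sznajder, "On the Lipschitzian properties of polyhedral multifunctions," *Mathematical Programming* 74 (1996) 267–278.

[10] A. Jüngel and D. Matthes, "The Derrida–Lebowitz–Speer–Spohn equation: existence, nonuniqueness, and decay rates of the solutions," *SIAM Journal on Mathematical Analysis* 39 (2008) 1996–2015.

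[11] G. Kresin and V. Maz'ya, *Maximum Principles and Sharp Constants for Solutions of Elliptic and Parabolic Systems* (American Mathematical Society, Providence, RI, 2012).

[12] D. Leykekhman and B. Li, "Weak discrete maximum principle of finite element methods in convex polyhedra," *Mathematics of Computation* 90 (2021) 1–18.

[13] B. Li, W. Qiu, Y. Xie and W. Yu, "Weak discrete maximum principle of isoparametric finite element methods in curvilinear polyhedra," *Mathematics of Computation* 93 (2024) 1–34.

[14] O.L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM Journal on Control and Optimization* 25 (1987) 583–595.

[15] G.S.R. Murthy, T. Parthasarathy and M. Sabatini, "Lipschitzian Q-matrices are P-matrices," *Mathematical Programming* 74 (1996) 55–58.

[16] J. Nitsche, "$L_\infty$-convergence of finite element approximations," in: *Mathematical Aspects of Finite Element Methods*, Lecture Notes in Mathematics 606 (Springer, Berlin, 1977) 261–274.

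[17] A.H. Schatz, "A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I," *Mathematics of Computation* 34 (1980) 77–91.

[18] C. Scheiderer, "Sums of squares on real algebraic curves," *Mathematische Zeitschrift* 245 (2003) 725–760.
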